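# A short proof of the limit theorem for sequential design in local linear smoothing

Claude

*Autonomous unpublished manuscript*

Cheng, Hall and Titterington (1998) gave a batch-sequential rule for choosing the design density and bandwidth of a local linear estimator. We give a short, complete derivation of the almost sure limit of its normalized integrated squared error, under their assumptions on the curve, errors and kernel, and under weaker assumptions on the tuning sequences. The argument rests on Chebyshev's inequality and Kolmogorov's continuity criterion. It needs no large-deviation bounds, no uniform rate for the curve estimator and no uniform consistency of the estimated design. The rule is shown to attain the least asymptotic error available with designs and bandwidths of the form that it uses. Relative to unrestricted pointwise bandwidth choice, which is the comparison printed in the original theorem, the limiting ratio is 1 if and only if the optimal density lies within the bounds imposed on the design. Otherwise the printed limit needs a correction, which we give explicitly.

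*Keywords:* bandwidth choice; integrated squared error; local linear regression; optimal design; sequential design; strong convergence

## 1. Introduction

Optimal design densities for kernel regression were derived by Müller (1984), and sequential choice of design points was considered by Faraway (1990). Cheng *et al.* (1998), henceforth CHT, introduced an algorithm that learns the design and a local bandwidth together, and stated in their Theorem 2.1 that it is asymptotically optimal with probability 1. Their published proof is an outline. For details it refers to a research report (Cheng *et al.* 1995), which we have not seen, and we know of no other proof. Later work, such as Zhao and Yao (2012) and Panknin *et al.* (2021), treats different algorithms.

The difficulty is that the bandwidth and the later design points depend on the errors being smoothed. We deal with this one batch at a time. Given the past and the design points of a batch, the contributions of that batch at two well-separated locations are independent, as entire functions of the bandwidth. Their integrals over the design space can therefore be controlled by a variance calculation. This allows us to work in integral norms, where convergence in measure of the estimated design is enough.

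We retain the overall order of CHT's argument (a preliminary bound, consistency of the design, a final expansion) and their limiting criterion. Treating a kernel estimator as a process indexed by the bandwidth constant is an idea of Krieger and Pickands (1981); see also Abramson (1982) and, for regression, Müller and Stadtmüller (1987). Martingale decompositions of integrated squared error were used by Hall (1984), and we write the estimator in the usual matrix form, as in Ruppert and Wand (1994).

Section 2 describes the algorithm, states the result and explains the correction to the printed statement. Section 3 gives a numerical example, and Section 4 contains the proof.

Throughout, the data follow the model

$$Y_i=g(X_i)+\varepsilon_i,\qquad X_i\in\mathscr I=[0,1]. \tag{1.1}$$

Given the earlier batches and the design points of the current batch, the errors in that batch are independent, with a fixed common distribution of mean zero and variance $\sigma^2>0$. Densities on $\mathscr I$ are taken to be zero elsewhere.

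## 2. The algorithm and its limiting error

### 2.1. Definition of the algorithm

Fix $r>1$ and $\eta,\eta_1\in(0,1)$. Put $n_0=0$, and for $k\ge1$ let $n_k=\lfloor r^k\rfloor$ and $N_k=n_k-n_{k-1}$. Batch $k$ consists of the observations with $n_{k-1}<i\le n_k$. The kernel $K$ is a symmetric probability density vanishing outside $(-c,c)$, and we write $\kappa_1=\int K^2$ and $\mu=\int y^2K(y)\,\mathrm dy$.

Call $(f,b)$ *admissible* if $f$ is a density on $\mathscr I$ with $\eta\le f\le\eta^{-1}$, and $\eta_1\le b\le\eta_1^{-1}$. Then $bf^{-2}$ takes values in $T=[\eta_1\eta^2,\eta_1^{-1}\eta^{-2}]$. Put $R=c\max T$. Given positive integers $m_k$ and $\nu_k$, step $k$ has two parts.

*Part (a).* Choose $(\hat f_k,\hat b_k)$ to minimize

$$\Delta_k(f,b)=\frac{\kappa_1\hat\sigma_{k-1}^2}{\nu_k^{4/5}b}+\int_{\mathscr J_k}\left(\int\big[\hat g_{k-1}\{x-\nu_k^{-1/5}bf(x)^{-2}y\}-\hat g_{k-1}(x)\big]K(y)\,\mathrm dy\right)^2\mathrm dx$$

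over admissible pairs in which $f$ is a histogram with $m_k$ equal bins. Here $\mathscr J_k=(R\nu_k^{-1/5},1-R\nu_k^{-1/5})$.

*Part (b).* Conditionally on the past, draw the design points of batch $k$ independently from $\hat f_k$, and observe the responses. Let $\hat g_k(x)$ be the local linear estimator computed from all $n_k$ pairs, with kernel $K$ and bandwidth $n_k^{-1/5}\hat t_k(x)$, where $\hat t_k=\hat b_k\hat f_k^{-2}$. With $Y'_1,\dots,Y'_{N_k}$ denoting the responses of batch $k$ in order of their design points, put

$$\tilde\sigma_k^2=\{2(N_k-1)\}^{-1}\sum_{i<N_k}(Y'_{i+1}-Y'_i)^2 .$$

Take either $\hat\sigma_k^2=\tilde\sigma_k^2$ or $n_k\hat\sigma_k^2=n_{k-1}\hat\sigma_{k-1}^2+N_k\tilde\sigma_k^2$.

Where this prescription leaves something undetermined, as it does at the first step, any measurable choice may be made that keeps $(\hat f_k,\hat b_k)$ admissible.

### 2.2. Two benchmarks

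The asymptotic mean squared error for design density $f$ and bandwidth $h$ is

$$H_n(x,h|f)=\kappa_1\sigma^2\{nhf(x)\}^{-1}+\tfrac14\mu^2h^4g''(x)^2 .$$

(The symbol $\kappa_2$ in CHT stands sometimes for $\mu^2$ and sometimes for $\mu$.) For a bandwidth of the form used by the algorithm, $h=bn^{-1/5}f^{-2}$, we have $\int_{\mathscr I}H_n=n^{-4/5}\phi(f,b)$, where

$$\phi(f,b)=\kappa_1\sigma^2b^{-1}+\tfrac14\mu^2b^4\int_{\mathscr I}g''^2f^{-8}. \tag{2.1}$$

Suppose $g''$ is continuous, with finitely many zeros. Define

$$f_0=c_0|g''|^{2/9},\qquad f_\eta=\min\{\eta^{-1},\max(\eta,c_\eta|g''|^{2/9})\},$$

where the positive constants $c_0$ and $c_\eta$ make these functions densities. Let $b_\eta$ be the unique minimizer of $\phi(f_\eta,\cdot)$ on $(0,\infty)$. The first benchmark is $n^{-4/5}\phi(f_\eta,b_\eta)$. We shall see at (4.10) that no admissible pair improves on it.

The second benchmark allows $h$ to be chosen freely at each $x$. Put $w=g''^2f_\eta^{-9}$. Applying the formula $\inf_{t>0}(A/t+Bt^4/4)=\frac54A^{4/5}B^{1/5}$ to numerator and denominator gives

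$$\rho_\eta:=\frac{n^{-4/5}\phi(f_\eta,b_\eta)}{\int_{\mathscr I}\inf_hH_n(\cdot,h|f_\eta)}=\frac{(\int_{\mathscr I}wf_\eta)^{1/5}}{\int_{\mathscr I}w^{1/5}f_\eta}. \tag{2.2}$$

By Jensen's inequality $\rho_\eta\ge1$, with equality just when $w$ is constant, that is, when $f_\eta=f_0$. Hence

$$\rho_\eta=1\quad\text{if and only if}\quad \eta\le f_0\le\eta^{-1}\ \text{on }\mathscr I. \tag{2.3}$$

### 2.3. Main result

Let (C) denote the following conditions:

(a) $g$ has two continuous derivatives on $\mathscr I$, and $g''$ has finitely many zeros;

(b) the errors have all moments finite;

(c) $K$ is Hölder continuous, with some exponent $\alpha\in(0,1]$;

(d) $\eta_1<b_\eta<\eta_1^{-1}$;

(e) $m_k\to\infty$, $\nu_k\to\infty$ and $\nu_k=o(n_k)$.

Conditions (a)–(d) are those of CHT. Condition (e) follows from their requirement that $m_k\to\infty$, $m_k=O(\nu_k^{1-\delta})$ and $\nu_k=O(n_k^{1-\delta})$ for some $\delta\in(0,1)$.

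**Theorem 2.1.** *Under conditions* (C)*, with probability 1 as $k\to\infty$,*

$$n_k^{4/5}\int_{\mathscr I}(\hat g_k-g)^2\to\phi(f_\eta,b_\eta)=\min_{(f,b)\ \mathrm{admissible}}\phi(f,b). \tag{2.4}$$

*Consequently, by* (2.2)*, with probability 1,*

$$\left\{\int_{\mathscr I}(\hat g_k-g)^2\right\}\Big/\left\{\int_{\mathscr I}\inf_hH_{n_k}(\cdot,h|f_\eta)\right\}\to\rho_\eta . \tag{2.5}$$

**Remark 2.1** *Relation to the printed statement.* CHT state (2.5) with limit 1. If their denominator is understood as the least integrated error over bandwidths of the algorithm's form $bn_k^{-1/5}f_\eta^{-2}$, their assertion is (2.4), and it holds in full generality. If the infimum is taken pointwise, as printed, then (2.3) and (2.5) prove the assertion when $\eta\le f_0\le\eta^{-1}$, and show that it is false in every other case. In particular, the pointwise version fails whenever $g''$ has a zero.

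**Remark 2.2** *Small thresholds.* The discrepancy disappears as $\eta\to0$. For fixed $a>0$, the integral of the truncated version of $a|g''|^{2/9}$ tends to $a/c_0$. Since this integral is monotone in $a$, we have $c_\eta\to c_0$, and so $f_\eta\to f_0$ uniformly. For small $\eta$ the upper truncation is inactive, whence $w\le c_\eta^{-9}$. Also $w\to c_0^{-9}$ wherever $g''\neq0$. Dominated convergence in (2.2) gives $\rho_\eta\to1$.

**Remark 2.3** *Comparison of proofs.* CHT use large-deviation bounds to obtain a uniform rate for $\hat g_k$. They go on to uniform consistency of $\hat f_k$ and uniform expansions of the weights and bias, and leave the stochastic integrals in their (4.11) to be evaluated. Below, the first three stages are replaced by an $L^2$ bound and convergence in measure. A single application of Chebyshev's inequality, Lemma 4.1, serves both for that bound and for the final integrals.

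## 3. A numerical example

Take $g(x)=x^3$. If the upper truncation is inactive and the lower one acts on $[0,a]$, then

$$f_\eta(x)=\eta\max\{1,(x/a)^{2/9}\},\qquad \eta=11/(2a+9a^{-2/9}),$$

and $w(x)$ is proportional to $\min\{1,(x/a)^2\}$. Formula (2.2) becomes

$$\rho_\eta=(1-\tfrac23\eta a)^{1/5}\big/(1-\tfrac27\eta a).$$

For $a=2^{-9}$ we obtain $\eta\approx0.306$, $\max f_\eta=4\eta<\eta^{-1}$ and $\rho_\eta\approx1.00009$. In this example the correction is needed for exactness but is negligible in practice.

## 4. Proof of Theorem 2.1

Write $s_k=n_k^{-1/5}$ and $t_\eta=b_\eta f_\eta^{-2}$, and let $\|\cdot\|_q$ be the norm of $L^q(\mathscr I)$. Bounds and limits hold with probability 1. The letter $C$ denotes a finite constant that may depend on the sample path, but not on $k$, $l$, $x$ or $t$. Since $n_k$ grows geometrically, each negative power of $n_k$ is summable, and $n_l/n_k\le2r^{l-k}$.

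*Step 1: The design points.* Put $\bar f_k=n_k^{-1}\sum_{l\le k}N_l\hat f_l$, so that $\eta\le\bar f_k\le\eta^{-1}$ on $\mathscr I$. The variable

$$D_k(x)=\#\{i\le n_k:X_i\le x\}-n_k\int_0^x\bar f_k$$

is a sum of $n_k$ martingale differences bounded by 1, so $\mathrm ED_k(x)^2\le n_k$. Divide $\mathscr I$ into $\lceil n_k^{1/4}\rceil$ equal parts. By Chebyshev's inequality, the probability that $|D_k|>n_k^{3/4}$ at some point of division is $O(n_k^{-1/4})$. Both terms of $D_k$ are monotone, and the second changes by at most $\eta^{-1}n_k^{3/4}$ across each part. The Borel–Cantelli lemma therefore gives $\sup_x|D_k(x)|\le Cn_k^{3/4}$ for all $k$.

This has two consequences. First, for $l\le k$ and $x\in\mathscr I$,

$$n_k^{-4/5}\,\#\{i\le n_l:|X_i-x|\le Rs_k\}\le Cn_k^{-4/5}(n_ls_k+n_l^{3/4})\le C(n_l/n_k)^{3/4}. \tag{4.1}$$

Secondly, if $L$ is continuous and vanishes outside $[-c,c]$, then uniformly in $x\in\mathscr I$ and $t\in T$,

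$$\frac1{n_ks_kt}\sum_{i\le n_k}L\Big(\frac{X_i-x}{s_kt}\Big)=\int L(y)\bar f_k(x+s_kty)\,\mathrm dy+o(1). \tag{4.2}$$

Indeed, (4.2) holds for indicators of intervals because $n_k^{3/4}=o(n_ks_k)$, and $L$ is a uniform limit of step functions on $[-c,c]$.

*Step 2: The errors.* Let $\mathscr G_l$ be the sigma-field generated by the first $l-1$ batches and the design points of batch $l$, and write $\mathrm E_l=\mathrm E(\cdot|\mathscr G_l)$.

**Lemma 4.1.** *For $1\le l\le k$, let $Q_{kl}(x)$ be a measurable function of $x$, of the variables generating $\mathscr G_l$, and of those errors $\varepsilon_i$ in batch $l$ for which $|X_i-x|\le Rs_k$. If $\sup_{k,l}\int_{\mathscr I}\mathrm E_lQ_{kl}^2<\infty$ with probability 1, then with probability 1,*

$$\max_{l\le k}\left|\int_{\mathscr I}(Q_{kl}-\mathrm E_lQ_{kl})\right|=O(k^{3/2}s_k^{1/2}).$$

**Proof.** Call the integral $\xi_{kl}$. Given $\mathscr G_l$, the variables $Q_{kl}(x)$ and $Q_{kl}(x')$ are independent when $|x-x'|>2Rs_k$. Otherwise their covariance is at most $\frac12\mathrm E_l\{Q_{kl}(x)^2+Q_{kl}(x')^2\}$. Thus $\mathrm E_l\xi_{kl}^2\le4Rs_k\int_{\mathscr I}\mathrm E_lQ_{kl}^2\le Cs_k$. By the conditional Chebyshev inequality, $\mathrm P(\xi_{kl}^2>k^3\mathrm E_l\xi_{kl}^2)\le k^{-3}$. These probabilities are summable over all pairs $l\le k$, and the Borel–Cantelli lemma applies. $\square$

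Put $v(y)=(1,y)^{\mathrm T}$, $W=vK$ and

$$Z_{kl}(x,t)=n_k^{-2/5}\sum_{n_{l-1}<i\le n_l}W\Big(\frac{X_i-x}{s_kt}\Big)\varepsilon_i,\qquad Z_k=\sum_{l\le k}Z_{kl}.$$

For a function $Z$ on $T$, define the Hölder norm

$$[Z]=\sup_t|Z(t)|+\sup_{t\ne t'}\frac{|Z(t)-Z(t')|}{|t-t'|^{\alpha/2}},$$

and let $M_{kl}(x)=[Z_{kl}(x,\cdot)]$ and $M_k=\sum_{l\le k}M_{kl}$. Fix $p>\max(8,2/\alpha)$. We use two textbook inequalities.

(i) For independent, identically distributed errors and constants $a_i$, we have $(\mathrm E|\sum a_i\varepsilon_i|^p)^{1/p}\le C_1(\sum|a_i|^2)^{1/2}$, where $C_1$ depends only on $p$ and $\mathrm E|\varepsilon_1|^p$. This is the Marcinkiewicz–Zygmund inequality (Chow and Teicher 1997, Section 10.3) followed by Minkowski's.

(ii) If a continuous process $Z$ on $T$ satisfies $\mathrm E|Z(t)|^p\le A^p$ and $\mathrm E|Z(t)-Z(t')|^p\le A^p|t-t'|^{\alpha p}$, then $(\mathrm E\,[Z]^p)^{1/p}\le C_2A$, where $C_2$ depends only on $p$, $\alpha$ and $T$. This is Kolmogorov's criterion in moment form (Revuz and Yor 1999, Theorem I.2.1 and its proof).

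The function $t\mapsto W(z/t)$ vanishes on $T$ if $|z|>R$. It is bounded and Hölder continuous with exponent $\alpha$, uniformly in $|z|\le R$. Applying (i) and (ii) conditionally on $\mathscr G_l$, and counting the non-zero terms by (4.1), we obtain

$$\{\mathrm E_lM_{kl}(x)^p\}^{1/p}\le C(n_l/n_k)^{3/8}. \tag{4.3}$$

Hence Lemma 4.1 applies to $Q_{kl}=M_{kl}^4$, and yields

$$\|M_k\|_4\le\sum_{l\le k}\|M_{kl}\|_4\le C\sum_{l\le k}\{(n_l/n_k)^{3/8}+k^{3/8}s_k^{1/8}\}\le C. \tag{4.4}$$

Since $M_k(x)$ controls all $t\in T$ at once, we may now substitute any data-dependent value of $t$.

*Step 3: An $L^2$ bound for the estimator.* For given $x$, put $h=s_k\hat t_k(x)$, $y_i=(X_i-x)/h$ and

$$S_k(x)=\frac1{n_kh}\sum_{i\le n_k}W(y_i)v(y_i)^{\mathrm T},$$

$$B_k(x)=\frac{n_k^{2/5}}{n_kh}\sum_{i\le n_k}W(y_i)\{g(X_i)-g(x)-g'(x)(X_i-x)\}.$$

By (4.2), $S_k(x)=\int v(y)v(y)^{\mathrm T}K(y)\bar f_k(x+hy)\,\mathrm dy+o(1)$ uniformly in $x$. Once $Rs_k\le\frac12$, we have $\bar f_k(x+hy)\ge\eta$ either for all $y\in(0,c)$ or for all $y\in(-c,0)$. The integral of $vv^{\mathrm T}K$ over each of these intervals is positive definite. So for large $k$ the inverse $S_k^{-1}$ exists and is uniformly bounded on all of $\mathscr I$. In particular, $\hat g_k$ is then well defined and bounded, so that $\Delta_{k+1}$ is continuous and attains its minimum.

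By Taylor's theorem, the uniform continuity of $g''$ and (4.2),

$$B_k(x)=\tfrac12\hat t_k(x)^2g''(x)\,\frac1{n_kh}\sum_{i\le n_k}y_i^2W(y_i)+o(1)=O(1), \tag{4.5}$$

uniformly in $x$. Local linear smoothing reproduces linear functions, so with $e=(1,0)^{\mathrm T}$,

$$n_k^{2/5}\{\hat g_k(x)-g(x)\}=e^{\mathrm T}S_k(x)^{-1}\big\{B_k(x)+\hat t_k(x)^{-1}Z_k(x,\hat t_k(x))\big\}. \tag{4.6}$$

The right-hand side is at most $C\{1+M_k(x)\}$ in absolute value. By (4.4),

$$\|\hat g_k-g\|_2=O(n_k^{-2/5}). \tag{4.7}$$

*Step 4: Consistency of the design.* First, $\hat\sigma_k^2\to\sigma^2$. Ordering a batch by its design points leaves its errors independent and identically distributed. If the responses in $\tilde\sigma_k^2$ are replaced by their errors, the result is an average of 1-dependent terms, with mean $\sigma^2$ and variance $O(N_k^{-1})$. These variances are summable, so the average converges to $\sigma^2$. The squared successive differences of $g$ along the ordered points sum to at most $\sup g'^2$, so by the triangle inequality the replacement alters $\tilde\sigma_k$ by $O(N_k^{-1/2})$. Hence $\tilde\sigma_k^2\to\sigma^2$, and the weighted averages in the second definition of $\hat\sigma_k^2$ have the same limit.

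Next, for $L$ as in (4.2), $t\in T$ and measurable $u\ge0$, the substitution $z=ty$ gives

$$\int u(ty)|L(y)|\,\mathrm dy\le C\int_{-R}^Ru(z)\,\mathrm dz. \tag{4.8}$$

Let $d=\hat g_{k-1}-g$, extended by zero outside $\mathscr I$. By (4.8), replacing $\hat g_{k-1}$ by $g$ changes the inner integral in $\Delta_k(f,b)$ by at most

$$|d(x)|+C\int_{-R}^R|d(x-\nu_k^{-1/5}z)|\,\mathrm dz .$$

This bound does not involve $(f,b)$. By Minkowski's inequality, (4.7) and (e), its $L^2$ norm is at most $C\|d\|_2=o(\nu_k^{-2/5})$. After the replacement, Taylor's theorem and the symmetry of $K$ show that the inner integral is $\nu_k^{-2/5}\{\frac12\mu b^2f^{-4}g''+o(1)\}$, uniformly on $\mathscr J_k$. Therefore, uniformly over admissible pairs,

$$\nu_k^{4/5}\Delta_k(f,b)=\phi(f,b)+o(1).$$

The histograms obtained by averaging $f_\eta$ over each bin converge uniformly to $f_\eta$, and form admissible pairs with $b_\eta$. Comparing the minimizer with these pairs gives

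$$\limsup_{k\to\infty}\phi(\hat f_k,\hat b_k)\le\phi(f_\eta,b_\eta). \tag{4.9}$$

Now put $q(x,a)=g''(x)^2a^{-8}+8c_\eta^{-9}a$. Its derivative in $a$ has the sign of $a-c_\eta|g''(x)|^{2/9}$, so its unique minimizer over $a\in[\eta,\eta^{-1}]$ is $f_\eta(x)$. For admissible $(f,b)$, since $\int f=\int f_\eta$,

$$\phi(f,b)-\phi(f_\eta,b_\eta)=\{\phi(f_\eta,b)-\phi(f_\eta,b_\eta)\}+\tfrac14\mu^2b^4\int_{\mathscr I}\{q(x,f(x))-q(x,f_\eta(x))\}\,\mathrm dx. \tag{4.10}$$

Both terms on the right are non-negative, which proves the equality in (2.4). By (4.9), both tend to zero at $(\hat f_k,\hat b_k)$. The first forces $\hat b_k\to b_\eta$. For each $\delta>0$, continuity of $q$ and compactness give a positive lower bound for the integrand wherever $|f(x)-f_\eta(x)|\ge\delta$. So the second forces $\hat f_k\to f_\eta$ in Lebesgue measure.

*Step 5: The limit.* Write $u_k\rightsquigarrow u$ if the functions $u_k$ are uniformly bounded for large $k$ and converge to $u$ in Lebesgue measure on $\mathscr I$. This implies convergence in $L^1$ and $L^4$. By Step 4 we have $\hat t_k\rightsquigarrow t_\eta$ and $\|\hat f_k-f_\eta\|_1\to0$, and hence $\|\bar f_k-f_\eta\|_1\to0$.

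By (4.8), the integral in (4.2) differs from $f_\eta(x)\int L$ by at most

$$C\int_{-R}^R|\bar f_k(x+s_kz)-f_\eta(x)|\,\mathrm dz,$$

whatever the value of $t\in T$. This bound tends to zero in $L^1(\mathscr I)$, because translation is continuous in $L^1(\mathbb R)$. Thus, for both $t=\hat t_k(x)$ and $t=t_\eta(x)$,

$$\frac1{n_ks_kt}\sum_{i\le n_k}L\Big(\frac{X_i-x}{s_kt}\Big)\rightsquigarrow f_\eta(x)\int L. \tag{4.11}$$

It follows that $S_k\rightsquigarrow f_\eta\,\mathrm{diag}(1,\mu)$. Since $S_k^{-1}$ is bounded, this and (4.5) give

$$e^{\mathrm T}S_k^{-1}\rightsquigarrow f_\eta^{-1}e^{\mathrm T},\qquad e^{\mathrm T}S_k^{-1}B_k\rightsquigarrow\beta:=\tfrac12\mu t_\eta^2g''.$$

Define

$$U_{kl}(x)=\frac{e^{\mathrm T}Z_{kl}(x,t_\eta(x))}{t_\eta(x)f_\eta(x)},\qquad V_{kl}=\beta+\sum_{j\le l}U_{kj},\qquad V_{k0}=\beta .$$

Because $|Z_k(\cdot,\hat t_k)-Z_k(\cdot,t_\eta)|\le M_k|\hat t_k-t_\eta|^{\alpha/2}$, the right-hand side of (4.6) differs from $V_{kk}$ by at most $\omega_k(1+M_k)$, where $\omega_k\rightsquigarrow0$. By the Cauchy–Schwarz inequality and (4.4),

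$$\|n_k^{2/5}(\hat g_k-g)-V_{kk}\|_2\le\|\omega_k\|_4\,\|1+M_k\|_4\to0. \tag{4.12}$$

To evaluate $\|V_{kk}\|_2$, take

$$Q_{kl}=V_{kl}^2-V_{k,l-1}^2=2V_{k,l-1}U_{kl}+U_{kl}^2 .$$

The function $V_{k,l-1}$ is $\mathscr G_l$-measurable and bounded by $C(1+M_k)$, and $\mathrm E_lU_{kl}=0$. Hence $\mathrm E_lQ_{kl}=\mathrm E_lU_{kl}^2$, and by (4.3) and (4.4),

$$\int_{\mathscr I}\mathrm E_lQ_{kl}^2\le C\int_{\mathscr I}(1+M_k^2)\le C.$$

Applying Lemma 4.1 and summing over $l$, we obtain

$$\|V_{kk}\|_2^2=\|\beta\|_2^2+\int_{\mathscr I}\sum_{l\le k}\mathrm E_lU_{kl}^2+O(k^{5/2}s_k^{1/2}).$$

Finally, by (4.11) with $L=K^2$,

$$\sum_{l\le k}\mathrm E_lU_{kl}^2=\frac{\sigma^2}{t_\eta^2f_\eta^2}\,\frac1{n_ks_k}\sum_{i\le n_k}K\Big(\frac{X_i-\cdot}{s_kt_\eta}\Big)^2\rightsquigarrow\frac{\kappa_1\sigma^2}{t_\eta f_\eta}=\frac{\kappa_1\sigma^2f_\eta}{b_\eta}.$$

Therefore $\|V_{kk}\|_2^2\to\|\beta\|_2^2+\kappa_1\sigma^2b_\eta^{-1}=\phi(f_\eta,b_\eta)$. Together with (4.12), this proves (2.4). $\square$

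## References

Abramson, I.S. (1982) Arbitrariness of the pilot estimator in adaptive kernel methods. *J. Multivariate Anal.*, **12**, 562–567.

Cheng, M.-Y., Hall, P. and Titterington, D.M. (1995) Optimal design for curve estimation by local linear smoothing. Research Report No. SRR046-95, Centre for Mathematics and its Applications, Australian National University.

Cheng, M.-Y., Hall, P. and Titterington, D.M. (1998) Optimal design for curve estimation by local linear smoothing. *Bernoulli*, **4**, 3–14.

Chow, Y.S. and Teicher, H. (1997) *Probability Theory: Independence, Interchangeability, Martingales*, 3rd edn. New York: Springer.

Faraway, J.J. (1990) Sequential design for the nonparametric regression of curves and surfaces. *Comput. Sci. Statist.*, **22**, 104–110.

Hall, P. (1984) Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.*, **14**, 1–16.

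Krieger, A.M. and Pickands, J., III (1981) Weak convergence and efficient density estimation at a point. *Ann. Statist.*, **9**, 1066–1078.

Müller, H.-G. (1984) Optimal designs for nonparametric kernel regression. *Statist. Probab. Lett.*, **2**, 285–290.

Müller, H.-G. and Stadtmüller, U. (1987) Variable bandwidth kernel estimators of regression curves. *Ann. Statist.*, **15**, 182–201.

Panknin, D., Müller, K.-R. and Nakajima, S. (2021) Optimal sampling density for nonparametric regression. Preprint, arXiv:2105.11990.

Revuz, D. and Yor, M. (1999) *Continuous Martingales and Brownian Motion*, 3rd edn. Berlin: Springer.

Ruppert, D. and Wand, M.P. (1994) Multivariate locally weighted least squares regression. *Ann. Statist.*, **22**, 1346–1370.

Zhao, Z. and Yao, W. (2012) Sequential design for nonparametric inference. *Canad. J. Statist.*, **40**, 362–377.
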